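\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\att}{\rightsquigarrow}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Gr}{\mathit{Gr}}
\newcommand{\Rej}{\mathit{Rej}}
\newcommand{\base}{\mathit{base}}
\newcommand{\df}{\mathit{def}}
\newcommand{\negf}{\mathord{\sim}}

\begin{document}

\title{Testing $n$ Hypotheses in Subcubic Time:\\ Skeptical Abduction in Argumentation\\ and in Stratified or Tight Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of abduction of Booth, Gabbay, Kaci, Rienstra and van der Torre, a hypothesis is a change to an argumentation framework, and one dialogue is played over all hypotheses at once. We show that, on dense frameworks, treating the hypotheses together saves a polynomial factor over testing them in turn. Take $n$ hypotheses over $n$ arguments, each of which selects a set of arguments and alters $O(n)$ attacks. A randomized algorithm finds all their skeptical consequences in time $n^{(3+\omega)/2+o(1)}=O(n^{2.686})$ instead of $O(n^3)$, where $\omega$ is the exponent of matrix multiplication. It also finds shortest explanation dialogues wherever these have polynomial length. The same time bound holds for $n$ hypotheses of a stratified or tight ground abductive logic program with $n$ atoms and rules, and for $n$ reachability games on a common $n$-vertex graph.
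\end{abstract}

\section{Introduction}

Abduction in an argumentation framework (AF) asks which changes to the AF would make an observation accepted. Booth et al.~\cite{booth} represent the candidate changes by a set of \emph{abducible} AFs, and give dialogues in which a proponent narrows this set down by making hypothetical moves. They point out that such a dialogue can be read as a single game played on all abducible AFs at the same time. They do not ask whether playing simultaneously saves any work.

The alternative is to test each hypothesis separately. Skeptical acceptance is decided by the grounded extension, which takes time linear in the number of arguments and attacks. For $k$ hypotheses over $n$ arguments this gives $O(kn^2)$, which is cubic for $k=n$. The same bound arises for the closures of $k$ sets under a Horn theory and for $k$ reachability games on one graph. For the games, Chatterjee et al.~\cite{planning} give this bound and show that combinatorial algorithms cannot improve it polynomially, under the Boolean matrix multiplication conjecture.

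Fast matrix multiplication does give a subcubic algorithm for the special case of transitive closure, but the usual methods do not carry over. Computing a grounded extension is P-complete~\cite{complexity}, so nothing like repeated squaring is available. Moreover, when the AF has cycles, each hypothesis may settle the arguments in a different order. That order can have $\Omega(n)$ stages and is discovered only during the computation.

We show that the work can nevertheless be shared. Our main tool (Theorem~\ref{thm:counters}) runs many adaptive computations in lockstep, provided that each works by counting towards thresholds in a common weighted graph. It has the following consequences. All algorithms are randomized and succeed with high probability.

\begin{enumerate}
\item Suppose that $k\le n^{O(1)}$ abducible AFs over $n$ arguments are obtained from a common attack relation by selecting arguments and altering $d$ attacks in total. We compute all their grounded extensions in time
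\[
\frac{k\,n^{2+o(1)}}{\min(k,n)^{(3-\omega)/2}}+\Ot(d).
\]
For $k=n$ the first term is $O(n^{2.686})$. For $k\le n^{0.32}$ it improves to $\sqrt{k}\,n^{2+o(1)}$, so $k$ hypotheses cost about as much as $\sqrt k$ separate tests on a dense AF. We also obtain a compact representation of an explanation dialogue for every accepted argument under every hypothesis. The dialogue is a shortest one whenever the shortest length is below a given polynomial bound (Theorem~\ref{thm:dialogues}).

\item Given a single AF, we determine in time $O(n^{2.686})$ the grounded extension that results from each deletion of one argument and from each addition or deletion of one attack (Theorem~\ref{thm:elementary}).

\item We obtain the bound of item 1, without the term in $d$, for $k$ hypotheses of a ground abductive logic program with at most $n$ atoms and rules. The program must have no strongly connected component that contains both a negative dependency and a positive cycle. This includes all stratified and all tight programs (Theorem~\ref{thm:alp}).

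\item The same bound holds for $k$ reachability games on a common graph and for $k$ Horn closures (Corollary~\ref{cor:other}). To our knowledge these are the first $O(n^{3-\varepsilon})$ algorithms for the two problems when $k=n$.
\end{enumerate}

If $\omega=2$, the exponent in item 1 is $2.5$ for $k=n$. A smaller exponent for shortest dialogues would give one for all-pairs shortest paths in unweighted directed graphs (Proposition~\ref{prp:limits}). Our results concern skeptical support only, and they improve on separate testing only when the input is sufficiently dense.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:shared} develops the method. Section~\ref{sec:dialogues} applies it to explanation dialogues, Section~\ref{sec:lp} to logic programs, and Section~\ref{sec:other} to games, Horn theories and shortest paths. Sections~\ref{sec:related} and~\ref{sec:conclusion} cover related work and open questions.

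\section{Preliminaries}\label{sec:prelim}

An AF is a finite set of arguments with a binary attack relation $\att$~\cite{dung}. We use the standard procedural description of the grounded semantics.

\begin{definition}\label{def:grounded}
Given an AF $G$, apply the following rules until nothing changes: \emph{accept} an argument if all its attackers are rejected, and \emph{reject} an argument if some attacker is accepted. The set $\Gr(G)$ of accepted arguments is the \emph{grounded extension}. The set of rejected arguments is denoted by $\Rej(G)$.
\end{definition}

The result does not depend on the order in which the rules are applied, and the two sets are disjoint. The set $\Gr(G)$ is the least complete extension of $G$.

\begin{definition}[\cite{booth}]
An \emph{abductive AF} (AAF) is a pair $(F,I)$, where $I=\{G_1,\dots,G_k\}$ is a set of AFs that contains $F$. An \emph{observation} is a set $X$ of arguments. The AF $G_i$ \emph{explains skeptical support} for $X$ if every complete extension of $G_i$ meets $X$, or equivalently if $\Gr(G_i)\cap X\neq\emptyset$.
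\end{definition}

Write $G_i=(A_i,\att_i)$, let $A=\bigcup_iA_i$ and $n=|A|$, and let $\att_I$ be the union of the relations $\att_i$. We assume that the AAF is given in the following form.

\begin{definition}
A \emph{description} of $(F,I)$ consists of a relation $R\subseteq A\times A$, the sets $A_i$, and sets $D_i\subseteq A_i\times A_i$ such that $\att_i$ is the symmetric difference of $R\cap(A_i\times A_i)$ and $D_i$. The members of $D_i$ are called \emph{exceptions}, and $d=\sum_i|D_i|$.
\end{definition}

Every AAF has a description. No exceptions are needed when hypotheses only add and remove arguments of one universal AF. This is so in Sakama's model~\cite{sakama} and for the AAFs that Booth et al.\ generate from logic programs.

\paragraph{Running times.}
We work on a word RAM. Throughout, $k$ and all input integers are at most $n^{O(1)}$, and $\Ot$ hides factors polylogarithmic in $n$. A statement holds \emph{with high probability} if, for every fixed $c$, the algorithm can be tuned so that it is correct and meets the time bound with probability at least $1-n^{-c}$.

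Let $M=M(k,n)$ be such that $\Ot(M)$ time suffices to multiply integer matrices with $O(\log n)$-bit entries in the shapes $(k\times n)(n\times n)$ and $(n\times k)(k\times n)$. We may assume that $\max(kn,n^2)\le M\le kn^2$. Put
\[
T=T(k,n)=n\sqrt{kM}.
\]
Then $M\le T$. By block multiplication, scaling $k$ or $n$ by a constant changes $T$ by only a constant factor. Cutting the matrices into squares of side $\min(k,n)$ gives
\[
T(k,n)\le \frac{k\,n^{2+o(1)}}{\min(k,n)^{(3-\omega)/2}}.
\]
Since $\omega<2.372$~\cite{omega}, we have $T(n,n)=O(n^{2.686})$. The bound $\omega\le 9/4$ reported in a recent preprint~\cite{openai} would lower this to $n^{2.625+o(1)}$. For $k\le n^{0.32}$ we have $M=n^{2+o(1)}$~\cite{alpha}, and hence $T=\sqrt k\,n^{2+o(1)}$.

\section{Sharing work between hypotheses}\label{sec:shared}

Each hypothesis will be handled by a \emph{client}. This is a deterministic program whose next step may depend on the answers it has received, but not on the other clients. The time bounds in this section exclude the clients' own work.

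\subsection{Queries to a common matrix}

\begin{definition}
A \emph{channel} consists of a common $n\times n$ matrix $W$ and, for each client $i$, a matrix $W_i$ and a vector $x_i$ of length $n$. All entries are nonnegative integers of size $n^{O(1)}$. The vector is initially zero, and $W_i$ is given by the list of entries in which it differs from $W$. Client $i$ may make the following calls.
\begin{itemize}
\item $\textsc{set}(c,a)$ assigns the value $a$ to $x_i[c]$.
\item $\textsc{sum}(r)$ returns $\sum_cW_i[r,c]\,x_i[c]$.
\item $\textsc{list}(r)$ returns, in increasing order, all $c$ with $W_i[r,c]\,x_i[c]=1$. This call is allowed only in a \emph{Boolean} channel, where all entries are $0$ or $1$.
\end{itemize}
\end{definition}

A direct implementation spends time $n$ on a query. The next lemma lowers this to about $\sqrt{M/k}$ per query and per listed index. The idea is to answer from sketches that are out of date and to correct them for the recent updates. A sketch that can list $L$ indices costs $L$ times as much to compute as a single sum. It is therefore recomputed $L$ times less often, and the longer correction is charged to the $L$ indices found.

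\begin{lemm}\label{lem:channels}
Let $k$ clients use polylogarithmically many channels, with $d$ differing entries in total. Suppose that each client, when answered correctly,
\begin{itemize}
\item calls \textsc{set} $\Ot(n)$ times,
\item queries each row of each channel $\Ot(1)$ times, and
\item receives $\Ot(n)$ indices in total from \textsc{list}.
\end{itemize}
Then all calls can be answered correctly, with high probability in total time $\Ot(T+d)$.
\end{lemm}

\begin{proof}
Put $B=\lceil\sqrt{M/k}\,\rceil$. Then $B\le n$, $nM/B\le T$ and $knB\le 2T$. We run the clients in \emph{rounds}. In a round, each client that has not halted runs until it has made one call of \textsc{set} or halts. There are $\Ot(n)$ rounds. We store the current vectors, and keep for each client a log of the coordinates it changed and the amounts of change.

It suffices to treat one channel. Let $e_i(r)$ be the number of entries in row $r$ where $W_i$ differs from $W$, and group these entries by row.

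\emph{Sums.} At the start and after every $B$ rounds, compute $Wx_i$ for all $i$ by one matrix product. This takes time $\Ot(nM/B)$ in total. To answer $\textsc{sum}(r)$, begin with the stored value of $(Wx_i)[r]$. For each of the at most $B$ later changes, say by $\delta$ in coordinate $c$, add $\delta\,W[r,c]$. Then add $(W_i[r,c]-W[r,c])\,x_i[c]$ for each differing entry in row $r$. The result is exact and takes time $O(B+e_i(r))$.

\emph{Sketches.} Let the channel be Boolean, and let $p$ be a sufficiently large multiple of $\log n$. For each power of two $L\le n/B$, choose $p$ independent uniformly random functions $h:\{1,\dots,n\}\to\{1,\dots,2L\}$. For each such $h$, bucket $\beta$, row $r$ and client $i$, consider the two numbers
\begin{equation}\label{eq:sketch}
\sum_{c:\,h(c)=\beta}W[r,c]\,x_i[c]
\qquad\text{and}\qquad
\sum_{c:\,h(c)=\beta}c\cdot W[r,c]\,x_i[c].
\end{equation}
For fixed $h$ and $\beta$, two matrix products give these numbers for all $r$ and $i$. So all the numbers for a given $L$ can be computed in time $\Ot(LM)$. We compute them at the start and after every $BL$ rounds. As $BL\le n$, this happens $\Ot(n/(BL))$ times. The cost is thus $\Ot(nM/B)$ for each of the $O(\log n)$ values of $L$.

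\emph{Lists.} To answer $\textsc{list}(r)$, first compute $s=\textsc{sum}(r)$, which is the size of the answer. If $s=0$ we are done. Otherwise let $L$ be the power of two with $s\le L<2s$. If $L>n/B$, scan the row, in time $O(n)=O(Bs)$.

If $L\le n/B$, copy the $4Lp$ stored numbers~\eqref{eq:sketch} for this $L$, $r$ and $i$. Correct the copy, as above, for the at most $BL$ later changes and for the $e_i(r)$ differing entries. Each correction affects one bucket for each of the $p$ functions, so this takes time $\Ot(Bs+e_i(r))$. Every bucket now holds the number and the sum of those indices of the answer that fall into it. A bucket whose number is $1$ therefore reveals one index. If $s$ distinct indices are revealed, sort and return them. Otherwise the call \emph{fails}, and we answer it by scanning the row.

All answers are correct, so the calls that are made and the answers they receive do not depend on the functions $h$. For a given call, an index of the answer shares its bucket under $h$ with probability at most $(s-1)/(2L)<1/2$. The call thus fails with probability at most $n2^{-p}$. There are $n^{O(1)}$ calls, so with high probability none fails.

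In that case the queries of client $i$ take time $\Ot(nB+\sum_re_i(r))$. Summing over the clients and adding the recomputations gives $\Ot(knB+d+nM/B)=\Ot(T+d)$.
\end{proof}

\subsection{Counters}

Linear-time algorithms for Horn formulas~\cite{dowling} and grounded extensions keep one counter per rule or argument, and update it for every incoming edge. The clients only need to know when a counter reaches its threshold.

\begin{definition}
A \emph{counter system} has $n$ \emph{signals} $u$, $n$ \emph{counters} $v$, and a common matrix $W$ of nonnegative integer weights $W[v,u]$. Client $i$ has its own weights $W_i$, given by their differences from $W$. It also has a \emph{threshold} $\theta_i(v)$ for each counter, which is a positive integer or $\infty$.

The client may call $\textsc{fire}(u,a)$ at most once for each $u$, with a nonnegative integer \emph{value} $a_u=a\le n^{O(1)}$. The \emph{load} of $v$ is the sum of $W_i[v,u]$ over the signals fired so far. The call \emph{reports}, in increasing order, each counter $v$ whose load has now reached $\theta_i(v)$ for the first time. With $v$ it returns the \emph{value sum} $\sum_{u\text{ fired}}W_i[v,u]\,a_u$.
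\end{definition}

\begin{thm}\label{thm:counters}
With high probability, all calls of $k$ clients in a counter system with $d$ differing weights in total can be answered in time $\Ot(T+d)$.
\end{thm}

\begin{proof}
The \emph{slack} of a counter is its threshold minus its load. We let each counter listen to a random sample of its signals, and make the sample denser as the slack shrinks. Counters with infinite threshold are ignored. Let $J=O(\log n)$ be such that all other thresholds are below $2^{J+1}$, and let the integer $\lambda\ge2$ be a sufficiently large multiple of $\log n$.

\emph{Marks.} For each $j\in\{0,\dots,J\}$ and each pair $(v,u)$, choose $\xi_j(v,u)$ independently and uniformly from $\{1,\dots,2^j\}$. All clients use the same choices. Call $(v,u)$ \emph{$j$-marked} for client $i$ if $\xi_j(v,u)\le\lambda W_i[v,u]$. This has probability $\min(1,\lambda W_i[v,u]/2^j)$.

\emph{Channels.} Each unreported counter has a \emph{level}, initially $\lfloor\log_2\theta_i(v)\rfloor$. For each $j$ we use a Boolean channel. Its matrix has a $1$ in row $u$ and column $v$ if $(v,u)$ is $j$-marked, and its vector indicates the counters of level $j$. The common matrix is defined in the same way from $W$, so the client's matrix differs from it only where $W_i$ differs from $W$. Two more channels have the matrix $W_i$. Their vectors hold the indicator of the fired signals and the values of these signals, so \textsc{sum} returns loads and value sums. The channels have $\Ot(d)$ differing entries in total.

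\emph{Answering $\textsc{fire}(u,a)$.} Update the last two vectors, and call $\textsc{list}(u)$ in every level channel. Then \emph{inspect} each listed counter $v$ by computing its slack $s$ with \textsc{sum}. If $s\le0$, report $v$ with its value sum and remove it from its level. Otherwise give it the level $\lfloor\log_2s\rfloor$.

\emph{A good event.} Fix a client, and let $u_1,u_2,\dots$ be the signals it fires when all answers are correct. This sequence does not depend on the marks. For a counter $v$, the \emph{weight} of an interval of times is the sum of $W_i[v,u_t]$ over that interval. Time $t$ is \emph{$j$-marked} if $(v,u_t)$ is. These events are independent for different $t$, because the signals are distinct. Consider the following conditions.
\begin{enumerate}
\item[(i)] Every interval of weight at least $2^{j-1}$ contains a $j$-marked time.
\item[(ii)] Every interval of weight at most $2^{j+1}$ contains fewer than $12\lambda$ $j$-marked times.
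\end{enumerate}
In an interval as in (i), either some time is marked with certainty or the marking probabilities sum to at least $\lambda/2$. So the interval violates (i) with probability at most $e^{-\lambda/2}$. An interval as in (ii) has at most $2\lambda$ marked times in expectation. By the Chernoff bound it violates (ii) with probability at most $2^{-12\lambda}$. There are $n^{O(1)}$ choices of client, counter, level and interval. With high probability (i) and (ii) hold for all of them, and we assume this from now on.

\emph{Correctness.} Suppose that the first $t-1$ answers are correct, so that the client fires $u_t$ at time $t$. No counter is reported too early, since inspections are exact. Let $v$ reach its threshold at time $t$, and let $j$ be its level just before. Let $t'<t$ be the time of its last inspection, or $t'=0$ if there was none.

The slack at time $t'$ was at least $2^j$. No time strictly between $t'$ and $t$ is $j$-marked, as it would have caused an inspection. By (i), these times have weight less than $2^{j-1}$. Hence $W_i[v,u_t]>2^{j-1}$, and $t$ is $j$-marked because $\lambda\ge2$. So $v$ is inspected and reported at time $t$. By induction all answers are correct.

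\emph{Cost.} The level of a counter never increases, so each client calls \textsc{set} $O(nJ+n)$ times. When $v$ enters level $j$, its slack is below $2^{j+1}$. Every inspection of $v$ at this level, except possibly the last, finds a positive slack. These inspections therefore occur at $j$-marked times within an interval of weight below $2^{j+1}$. By (ii), $v$ is inspected at most $12\lambda$ times at level $j$, and so $O(\log^2n)$ times in all.

This bounds both the number of listed indices and the number of \textsc{sum} queries to each row. Each row of a level channel is queried at most once. With the marks fixed, Lemma~\ref{lem:channels} applies and gives the stated time.
\end{proof}

\section{Explanation dialogues}\label{sec:dialogues}

We recall the skeptical explanation dialogues of Booth et al.~\cite{booth}, which extend the grounded game~\cite{modgil}. The players are the proponent PRO and the opponent OPP.

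\begin{definition}
An \emph{OPP reply} to $x\in A$ is a finite sequence of moves. For each $y$ with $y\att_Ix$ it contains the move $\mathrm{OPP}\colon y\att x$ followed by a PRO reply, and it ends with $\mathrm{OPP}\colon\mathrm{ok}$. The \emph{PRO reply} is one of the following:
\begin{itemize}
\item the \emph{negation} $\mathrm{PRO}\colon y\att^-x$;
\item a \emph{defence} $\mathrm{PRO}\colon z\att^+y$ with $z\att_Iy$, followed by an OPP reply to $z$.
\end{itemize}
A \emph{dialogue for $x$} is an OPP reply to $x$ followed by $\mathrm{PRO}\colon\mathrm{win}$. The reply and the dialogue are \emph{valid in $G_i$} if $x\in A_i$, every attack used as a defence belongs to $\att_i$, and no negated attack belongs to $\att_i$.
\end{definition}

The last two conditions say that $G_i$ lies in the final information state of the dialogue, in the terminology of~\cite{booth}. We add the condition $x\in A_i$ because PRO could otherwise win for an argument that $G_i$ does not contain.

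\subsection{Shortest dialogues for all abducible AFs}

Let $\ell_i(x)$ be the least length of an OPP reply to $x$ that is valid in $G_i$, or $\infty$ if there is none. A shortest valid dialogue has $\ell_i(x)+1$ moves. Put $\base(x)=1+2\,|\{y: y\att_Ix\}|$.

\begin{lemm}\label{lem:length}
For $x\in A_i$, with $\min\emptyset=\infty$,
\[
\ell_i(x)=\base(x)+\sum_{y\att_ix}\ \min_{z\att_iy}\ell_i(z).
\]
Moreover, $\ell_i(x)$ is finite if and only if $x\in\Gr(G_i)$.
\end{lemm}

\begin{proof}
The term $\base(x)$ counts the attacks on $x$ by OPP, the first move of each PRO reply, and the final concession. If $y\att_ix$ does not hold, negation is valid and needs no further moves. If it holds, PRO must choose some $z\att_iy$ and continue with a valid reply to $z$. The choices for different $y$ do not constrain each other, which gives the equation.

By induction on the order of acceptance in Definition~\ref{def:grounded}, $\ell_i$ is finite on $\Gr(G_i)$. The converse follows by induction on $\ell_i(x)$.
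\end{proof}

Dialogues can be exponentially long, so we represent them by a map $\df_i$ that assigns an attacker in $G_i$ to each member of $\Rej(G_i)$. The map \emph{induces} the play in which PRO answers $y\att x$ by the defence $\df_i(y)\att^+y$ if $y\att_ix$, and by negation otherwise.

\begin{thm}\label{thm:dialogues}
Let an AAF with $n$ arguments and $k$ abducible AFs be given by a description with $d$ exceptions, and let $\Lambda\le n^{O(1)}$ be a positive integer. With high probability, in time $\Ot(T(k,n)+d)$, one can compute for every $i$:
\begin{enumerate}
\item the sets $\Gr(G_i)$ and $\Rej(G_i)$, and the numbers $\min(\ell_i(x),\Lambda)$ for $x\in\Gr(G_i)$;
\item a map $\df_i$ that induces a dialogue valid in $G_i$ for every $x\in\Gr(G_i)$. This dialogue is a shortest one whenever $\ell_i(x)<\Lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $S$ be the $k\times n$ incidence matrix of the sets $A_i$, and view $R$ as a matrix. The product $SR$, corrected for the exceptions, gives the number of attackers in $G_i$ of each $x\in A_i$. The product $S^{\top}S$ counts the AFs that contain both arguments of a given pair. Together with $R$ and the exceptions, this gives the number of AFs that contain each attack, and hence $\att_I$ and $\base$. These steps take time $\Ot(M+d)$.

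For each argument $x$ we introduce signals $\mathit{acc}(x)$ and $\mathit{rej}(x)$, and counters $\mathit{in}(x)$ and $\mathit{out}(x)$. For $(y,x)\in R$, the signal $\mathit{acc}(y)$ has weight $1$ in $\mathit{out}(x)$, and $\mathit{rej}(y)$ has weight $1$ in $\mathit{in}(x)$. All other weights are $0$. Client $i$ flips the two weights belonging to each of its exceptions.

For $x\in A_i$, the threshold of $\mathit{out}(x)$ is $1$. The threshold of $\mathit{in}(x)$ is the number of attackers of $x$ in $G_i$, if that number is positive. All other thresholds are infinite.

Client $i$ keeps a priority queue, as in Knuth's generalization of Dijkstra's algorithm~\cite{knuth}. The queue initially contains each unattacked $x\in A_i$ with key $\kappa(x)=\min(\Lambda,\base(x))$. While the queue is nonempty, the client does the following.
\begin{enumerate}
\item It extracts an argument $z$ of least key and fires $\mathit{acc}(z)$ with value $0$.
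\item For each reported $\mathit{out}(y)$, it sets $\df_i(y)=z$ and fires $\mathit{rej}(y)$ with value $\kappa(z)$.
\item For each $\mathit{in}(x)$ reported in step 2 with value sum $\sigma$, it inserts $x$ with key $\kappa(x)=\min(\Lambda,\base(x)+\sigma)$.
\end{enumerate}
The client's own work is $\Ot(n)$, so Theorem~\ref{thm:counters} gives the running time.

Only signals of arguments in $A_i$ are fired. The client therefore applies exactly the rules of Definition~\ref{def:grounded} in $G_i$ until they are exhausted, and so finds $\Gr(G_i)$ and $\Rej(G_i)$.

In step 3 we have $\sigma\ge\kappa(z)$, so keys are extracted in nondecreasing order. Hence $\df_i(y)$ has the least key among the accepted attackers of $y$. For $x\in\Gr(G_i)$ this gives
\begin{equation}\label{eq:key}
\kappa(x)=\min\Bigl(\Lambda,\ \base(x)+\sum_{y\att_ix}\kappa(\df_i(y))\Bigr)
\le \base(x)+\sum_{y\att_ix}\ \min_{\substack{z\att_iy\\ z\in\Gr(G_i)}}\kappa(z).
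\end{equation}
If $y\att_ix$, then $\df_i(y)$ is extracted before $x$. The induced reply to $x$ is therefore finite and valid. Call its length $m(x)$.

The equality in~\eqref{eq:key} gives $\kappa(x)=\min(\Lambda,m(x))$, by induction on the order of extraction. The inequality and Lemma~\ref{lem:length} give $\kappa(x)\le\ell_i(x)$, by induction on $\ell_i(x)$. Since $\ell_i(x)\le m(x)$, we obtain $\kappa(x)=\min(\Lambda,\ell_i(x))$. If $\ell_i(x)<\Lambda$, it follows that $m(x)=\ell_i(x)$.
\end{proof}

\begin{example}
The running example of~\cite{booth} has a description without exceptions. The relation $R$ consists of $a\att b$, $b\att c$, $c\att b$, $e\att a$ and $e\att c$. Here $\base(e)=1$ and $\base(b)=5$. Under a hypothesis that keeps $a$, $b$, $c$ and $e$, the client extracts $e$ and rejects $a$ and $c$ with value $1$ each. It then inserts $b$ with key $7$. Under the hypothesis that keeps only $b$, $c$ and $e$, the key of $b$ is $6$. So the dialogues with eight and seven moves displayed in~\cite{booth} are shortest for these two hypotheses.
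\end{example}

\begin{remark}
For $k\le n$, preferred explanations come at no extra asymptotic cost. Take at most $n$ observations, and a strict preference on $I$ given as a $k\times k$ matrix. One matrix product determines which $G_i$ explain which observations. A second determines, for each $G_i$ and each observation, whether some strictly preferred AF also explains it.
\end{remark}

\subsection{Elementary changes}

An \emph{elementary change} to an AF deletes one argument, or adds or deletes one attack. There are $n^2+n$ such changes, but they produce at most $3n$ grounded extensions.

\begin{thm}\label{thm:elementary}
Given an AF $F$ with $n$ arguments, one can compute $3n$ sets of arguments, and for every elementary change a pointer to the set that is the grounded extension after this change. With high probability this takes time $\Ot(T(n,n))=O(n^{2.686})$. The elementary changes that explain skeptical support for any given observation can then be listed in time $O(n^2)$.
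\end{thm}

\begin{proof}
For each argument $x$ we form three AFs. The AF $F_x^{\mathit{out}}$ deletes $x$, the AF $F_x^{\mathit{in}}$ deletes all attacks on $x$, and $F_x^{\mathit{un}}$ replaces these attacks by a self-attack. They have a description with $O(n^2)$ exceptions in total, so Theorem~\ref{thm:dialogues} evaluates all of them in the stated time. This covers the deletion of arguments.

Let $G$ differ from $F$ only in the set $Y$ of attackers of $x$. Put $E=\Gr(F_x^{\mathit{un}})$ and $N=\Rej(F_x^{\mathit{un}})$. We claim that
\[
\Gr(G)=
\begin{cases}
\Gr(F_x^{\mathit{out}})&\text{if }Y\cap E\ne\emptyset,\\
\Gr(F_x^{\mathit{in}})&\text{if }Y\subseteq N,\\
E&\text{otherwise.}
\end{cases}
\]
The rules of Definition~\ref{def:grounded} that label arguments other than $x$ are the same in $G$, $F_x^{\mathit{in}}$ and $F_x^{\mathit{un}}$. Exhausting only these rules yields $(E,N)$, because $x$ is never labelled in $F_x^{\mathit{un}}$. Start the computation for $G$ in this way.

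In the third case no rule for $x$ applies, and the computation ends. In the first case $x$ is rejected, and in the second it is accepted. It cannot receive the other label later, so the rest of the computation again uses only the common rules. Accepting $x$ outright gives the computation for $F_x^{\mathit{in}}$. Rejecting it outright has the same effect on the other arguments as deleting it. This proves the claim.

For each $x$, count its attackers in $F$ that lie in $E$ and those that lie outside $N$. Adding or deleting one attack on $x$ changes these counts in a way that takes constant time to compute, and the counts decide the case. Finally, an observation can be compared with all $3n$ sets in time $O(n^2)$.
\end{proof}

\subsection{Limits on further improvement}

Two simple reductions show what a faster algorithm would have to achieve.

\begin{prp}\label{prp:limits}
Consider AAFs with $2n$ arguments, at most $n+1$ abducible AFs and no exceptions. In time $O(n^2)$:
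\begin{enumerate}
\item Boolean multiplication of $n\times n$ matrices reduces to computing all $\Gr(G_i)$;
\item all-pairs shortest paths in an unweighted directed graph on $n$ vertices reduces to computing all $\ell_i(x)$, on an instance where the finite values are at most $3n$.
\end{enumerate}
\end{prp}

\begin{proof}
(1) Given matrices $P$ and $Q$, let $F$ have arguments $u_c$ and $v_j$, with $u_c\att v_j$ if $Q[c,j]=1$. Let $G_i$ keep every $v_j$ and those $u_c$ with $P[i,c]=1$. Then $v_j\in\Gr(G_i)$ if and only if entry $(i,j)$ of the Boolean product is $0$.

(2) For each vertex $v$, let $F$ have arguments $a_v$ and $b_v$ with $b_v\att a_v$. For each arc $(u,v)$, let $a_u\att b_v$. Let $G_s$ be $F$ without $b_s$. By Lemma~\ref{lem:length}, $\ell_s(a_s)=3$, and for $v\ne s$ we have $\ell_s(a_v)=3+\min_{(u,v)}\ell_s(a_u)$. Hence $\ell_s(a_v)=3(\mathrm{dist}(s,v)+1)$.
\end{proof}

By part 1, any subcubic algorithm for our problem is also one for Boolean matrix multiplication. The problem in part 2 has been conjectured to require time $n^{2.5-o(1)}$ (see~\cite{cvx,fewweights}). If that conjecture holds and $\omega=2$, the exponent of Theorem~\ref{thm:dialogues} is optimal for $k=n$.

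\section{Abduction in logic programming}\label{sec:lp}

Booth et al.\ instantiate AAFs with abductive logic programs. The resulting AAF can have exponentially many arguments, so we apply Theorem~\ref{thm:counters} to the program itself.

\subsection{Programs, hypotheses and the well-founded model}

A \emph{program} is a finite set of ground rules $p\leftarrow q_1,\dots,q_s,\negf r_1,\dots,\negf r_t$. An \emph{interpretation} makes some atoms true and some other atoms false. A set $Z$ of atoms is \emph{unfounded} in an interpretation if every rule with head in $Z$ has a false body literal or a positive body atom in $Z$. Consider two steps:
\begin{itemize}
\item make the head of a rule true if all its body literals are true;
\item make all atoms of an unfounded set false.
\end{itemize}
The \emph{well-founded model} is the least interpretation closed under both steps~\cite{vrs}. Applying either step to an interpretation contained in this model gives another interpretation contained in it. The atoms true in the model are the skeptical consequences under the partial stable semantics~\cite{przy}.

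\begin{definition}[\cite{inoue,booth}]
An \emph{abductive logic program} is a pair $(P,U)$, where $P$ is a program and $U$ is a set of its atoms, regarded as facts. A \emph{hypothesis} is a pair $(\Delta^+,\Delta^-)$ of disjoint subsets of $U$. It \emph{skeptically explains} an atom if the atom is true in the well-founded model of $(P\cup\Delta^+)\setminus\Delta^-$.
\end{definition}

The \emph{dependency graph} of $P$ has an arc from each body atom of a rule to its head. The arc is positive or negative according to the literal. A \emph{component} is a strongly connected component of this graph.

\begin{definition}
A program is \emph{separated} if no component contains both a negative arc and a cycle of positive arcs.
\end{definition}

Stratified programs have no negative arc inside a component, and tight programs have no positive cycle. Both kinds are therefore separated, and so are the acyclic programs used by Inoue and Sakama~\cite{inoue}. The program $\{p\leftarrow q,\ q\leftarrow p,\ q\leftarrow\negf p\}$ is not separated.

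\subsection{Evaluating many hypotheses}

\begin{thm}\label{thm:alp}
Let $(P,U)$ be an abductive logic program in which $P$ is separated and has at most $n$ atoms and at most $n$ rules. Given $k$ hypotheses, one can compute the well-founded models under all of them, with high probability in time $\Ot(T(k,n))$. In particular, this determines which hypotheses skeptically explain which atoms.
\end{thm}

\begin{proof}
The program $P\cup U$ has at most $2n$ rules and size $O(n^2)$. Compute its components and order them so that all arcs between components go forward. Let $P_i\subseteq P\cup U$ be the program under hypothesis $i$. We call a rule \emph{live} if it belongs to $P_i$ and has no false body literal at present.

\emph{The procedure.} To \emph{propagate} means to repeat the following as long as possible. Make an atom true if it has a rule in $P_i$ whose body is true, and make it false if it has no live rule.

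Client $i$ first propagates. It then visits, in order, each component $C$ that contains no negative arc, and does the following.
\begin{enumerate}
\item It repeatedly \emph{flags} an unflagged atom of $C$ that has a live rule whose positive body atoms in $C$ are all flagged. We call this rule the atom's \emph{witness}.
\item It makes the unflagged atoms of $C$ false, and propagates.
\end{enumerate}

\emph{Implementation.} Each atom has three signals, fired when it becomes true, false and flagged. Each rule has three counters. The first counts true body literals, and its threshold is the size of the body. The second counts false body literals, and its threshold is $1$. The third counts the flagged positive body atoms in the component of the head, and its threshold is the number of positive body atoms in that component.

The weights are the same for all clients. Where a threshold would be zero, the client handles the rule directly: at the start for the first counter, and during the visit to the head's component for the third. It ignores reports about rules outside $P_i$. Each rule has only one head, so the client can itself maintain the number of live rules of each atom. Its own work is $\Ot(n)$, and Theorem~\ref{thm:counters} gives the running time.

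\emph{Soundness.} An atom without live rules forms an unfounded set. So do the unflagged atoms of $C$ at the end of step 1. The client's interpretation is therefore always contained in the well-founded model of $P_i$.

\emph{Witnesses stay live.} When the visit to $C$ begins, propagation is exhausted. The rules for atoms of earlier components mention only such atoms, so none of these atoms changes its value afterwards. The body of a witness in $C$ consists of literals over earlier components and of positive flagged atoms of $C$. A witness can thus cease to be live only if a flagged atom of $C$ becomes false.

An atom is not false when it is flagged, because it has a live rule and $C$ has not been visited before. Afterwards it can become false only by propagation. The first flagged atom to do so would still have a live witness, which is impossible. Hence all witnesses are live at the end.

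\emph{Completeness.} The final interpretation is closed under the first step of the well-founded construction. Suppose it is not closed under the second, so that some unfounded set $Z$ contains an atom that is not false. Let $C$ be the earliest component with such an atom of $Z$, and let $Z'$ be the set of atoms in $Z\cap C$ that are not false.

A live rule with head in $Z'$ has a positive body atom in $Z$. This atom is not false, so by the choice of $C$ it lies in $Z'$. Every atom of $Z'$ has a live rule, because propagation is exhausted. Following these rules backwards within $Z'$ yields a positive cycle in $C$.

As $P$ is separated, $C$ has no negative arc and was visited. All atoms of $Z'$ were flagged, since they are not false. Take the one flagged first. Its witness is live, so it has a positive body atom in $Z'$. That atom was flagged earlier, a contradiction.

The final interpretation is thus closed under both steps, and it equals the well-founded model.
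\end{proof}

\section{Games, Horn theories and shortest paths}\label{sec:other}

Theorem~\ref{thm:counters} is not specific to abduction. A \emph{game graph} is a directed graph whose vertices are divided between two players. The \emph{attractor} of a target set is the least superset that contains each vertex of player~1 with some successor in it, and each vertex of player~2 with all successors in it. It is the winning region of player~1 in the reachability game for that target.

\begin{cor}\label{cor:other}
With high probability, each of the following can be computed in time $\Ot(T(k,n))$.
\begin{enumerate}
\item The attractors of $k$ target sets in a game graph with $n$ vertices.
\item The closures of $k$ sets of atoms under at most $n$ implications between sets of atoms, over $n$ atoms in total.
\item The distances for $k$ single-source problems in a directed graph with $n$ vertices. Each problem may have its own source, its own deleted vertices, and its own nonnegative integer vertex weights of size $n^{O(1)}$.
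\end{enumerate}
In particular, the equivalence of two definite Horn theories, or two sets of functional dependencies, with at most $n$ symbols and $n$ implications can be tested with high probability in time $O(n^{2.686})$.
\end{cor}

\begin{proof}
(1) Put $W[v,u]=1$ for each arc $(v,u)$. Treat vertices of player~2 without successors as targets. The threshold is infinite for targets. For the other vertices it is $1$ for player~1 and the out-degree for player~2. A client fires its targets and then every reported vertex.

(2) Give each implication to player~2, with arcs to its premises. Give each atom to player~1, with arcs to the implications that conclude it. The closure of a set consists of the atoms in its attractor.

(3) Put $W[v,u]=1$ for each arc $(u,v)$. The threshold is infinite for the source and the deleted vertices, and $1$ otherwise. A client runs Dijkstra's algorithm and fires each vertex when it is extracted. Since weights lie on vertices, the first extracted predecessor of a vertex determines its distance. The reported vertices are thus the only ones that need a key.

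For the last statement, an implication follows from a theory if and only if the closure of its premises contains its conclusions. Apply (2) with $k=n$ in both directions.
\end{proof}

\section{Related work}\label{sec:related}

The model, the dialogues and the view of a dialogue as a simultaneous game are due to Booth et al.~\cite{booth}, who give no running times. Sakama~\cite{sakama} computes explanations by a translation into logic programs, and Kontarinis et al.~\cite{kontarinis} compute goal-directed changes by rewriting. Liao et al.~\cite{liao} recompute only the part of an AF that a change can affect, but this part may be the whole AF. In verification, ter Beek et al.~\cite{family} solve a family of games together and report practical gains. Our contribution is a worst-case bound for this kind of sharing.

The closest algorithmic work is that of Chatterjee et al.~\cite{planning}. Their coverage problem for games asks whether a given vertex lies in each of $k$ attractors. They solve it in time $O(km)$ for $m$ arcs. They give conditional lower bounds against all algorithms on sparse graphs, and against combinatorial algorithms on dense graphs (see also~\cite{separation}). Corollary~\ref{cor:other} shows that the restriction to combinatorial algorithms in the dense case is essential.

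For ordinary directed graphs, Kogan and Parter~\cite{kogan} and Saha et al.~\cite{saha} compute reachability from $k$ sources in essentially the time of one rectangular matrix product. They contract the strongly connected components and recurse along a topological order that suits all sources. Cycles of attacks cannot be contracted in this way. Alman and Vassilevska Williams~\cite{apsp} recently gave a truly subcubic algorithm for all-pairs shortest paths, which we do not use.

Abboud et al.~\cite{fewweights} obtain the exponent $(3+\omega)/2$ for vertex-weighted all-pairs shortest paths, by a method based on pivots. Their algorithm is deterministic, allows negative weights and can be sharpened with rectangular products. We do not improve on that case. Part~3 of Corollary~\ref{cor:other} reaches the same exponent when the weights and the deleted vertices depend on the source.

The individual ingredients of Section~\ref{sec:shared} are known. Balancing matrix products against short scans underlies Matou\v{s}ek's dominance algorithm~\cite{matousek}. Periodic recomputation with a log of recent updates is standard in dynamic algebraic algorithms~\cite{sankowski}. Recovering a set from counts and sums in hash buckets is the principle of invertible Bloom filters~\cite{eppstein}. Sampling at a rate set by the remaining distance to a threshold is used in distributed monitoring~\cite{cormode}. What we add is their combination across independent adaptive computations, with a separate recomputation period for each sketch size.

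\section{Conclusions and future work}\label{sec:conclusion}

For skeptical support in dense AFs, playing over all hypotheses at once gives a polynomial saving over testing them in turn. The saving extends to shortest dialogues of polynomial length and to separated logic programs. The algorithms rely on fast matrix multiplication, and we make no claim about their practical speed.

Several questions remain. Theorem~\ref{thm:alp} does not cover programs that mix negation and positive cycles in one component, where unfounded sets may have to be recomputed many times. We do not know whether the algorithms can be made deterministic within the same bounds. For the grounded extensions alone, without dialogue lengths, our bounds leave a gap between the cost of Boolean matrix multiplication and $n^{(3+\omega)/2+o(1)}$. Credulous support is NP-complete even for a single AF~\cite{complexity}, so any saving there would have to take a different form.

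\end{document}
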